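# A short proof of the risk bounds for penalized maximum likelihood estimation in stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunker and Hohage gave convergence rates for the risk of penalized maximum likelihood estimators and of a Newton-type method in inverse problems with i.i.d. data. We give a short, self-contained proof that needs neither Talagrand's inequality nor composition estimates in Sobolev spaces. It consists of pathwise bounds that are affine in the noise level and an elementary estimate of the mean noise level. All constants are explicit, and the index function need only be concave. For the Newton method we make a tacit boundedness assumption explicit and isolate one degenerate case. Counterexamples show that neither qualification can be omitted.

## 1. Introduction

Consider a diffusion $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ in $\mathbb R^d$ with unknown drift $\mu$. Its density, at a fixed time or in equilibrium, depends on $\mu$ through the Fokker–Planck equation. Recovering $\mu$ from samples of this density is an instance of a general problem. An operator $F$ maps a convex set $\mathfrak B$ to probability densities, and $f^\dagger\in\mathfrak B$ is to be estimated from independent observations $Y_1,\dots,Y_n$ with density $u^\dagger=F(f^\dagger)$.

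Let $\mathcal S$ be a shifted negative log-likelihood, defined in Section 2, and let $\mathcal R$ be a convex penalty. We study the Tikhonov estimator
$$
\hat f_\alpha\in\operatorname*{argmin}_{f\in\mathfrak B}\big[\mathcal S(F(f))+\alpha\mathcal R(f)\big]. \tag{1}
$$
Writing $F_f(g):=F(f)+F'[f](g-f)$, we also study the iteratively regularized Newton method
$$
\hat f_k\in\operatorname*{argmin}_{g\in\mathfrak B}\big[\mathcal S(F_{\hat f_{k-1}}(g))+\alpha_k\mathcal R(g)\big],\qquad k\ge1. \tag{2}
$$
Here $\hat f_0\in\mathfrak B$ is fixed, $\alpha_k\searrow0$, and $\alpha_k\le q\,\alpha_{k+1}$ for some constant $q$. The quadratic version of (2) goes back to Bakushinskiĭ [1].

The main result of Dunker & Hohage [5, Theorems 6 and 7] is that both estimators have risk $\mathcal O(\Lambda(n^{-1/2}))$, where $\Lambda$ is the index function in a variational source condition. Their argument follows Werner & Hohage [15] and has five ingredients:

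1. Talagrand's concentration inequality in the form of Massart [12].
2. A bound on the expected supremum in that inequality, by periodic extension and Fourier expansion.
3. A composition theorem that controls logarithms of densities in fractional Sobolev norms.
4. A deterministic error analysis, by Fenchel conjugates for (1) and by reference to Hohage & Werner [9] for (2).
5. A summation over events with increasing noise levels.

The recent account of Tenbrinck, Uesseler, Wacker & Wirth [14, Section 5] takes the same route for (1).

We use that both errors are bounded, for every sample, by an affine function of the noise level. Only the mean of the noise level matters, so ingredients 1 and 5 are not needed. The mean is estimated from the Lipschitz continuity of the shifted logarithm and the boundedness of point evaluations, which removes ingredients 2 and 3. Ingredient 4 reduces to one supporting line of $\Lambda$ and, for (2), one linear recursion. The only result on function spaces used in the proof is the Sobolev embedding theorem.

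The individual devices are known. Lemma 1 merges symmetrization and the contraction principle of Ledoux & Talagrand [10] into one step. It treats one observation at a time, as in Meir & Zhang [13], exchanges an observation with an independent copy, as in Bousquet & Elisseeff [3], and ends with the kernel estimate of Bartlett & Mendelson [2]. The deterministic part of Theorem 2 is the argument of Grasmair [6] and [15, Theorem 3.3], written without conjugates. The first inequality in the proof of Theorem 4 is derived as in [9, Lemma 3.1]. Testing a source condition along a segment, as in Lemma 3, was used by Hofmann & Yamamoto [8] to limit the possible exponents in such conditions.

Theorem 6 of [5] is proved exactly as stated. Theorem 7 of [5] is false if read literally, for two reasons. First, the Sobolev bound assumed for the values of $F$ must also cover the linearizations $F_f(g)$. The earlier argument needs this too, since it evaluates the noise at these functions (see [9, eq. (17b)]). Second, if $f^\dagger$ itself minimizes $\mathcal R$, then $\Lambda$ can be so small that the iteration stops before the initial error has decayed. Our bound includes this case through an explicit initial error term.

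Section 2 contains the complete proof. In Section 3 we check that the two qualifications do not restrict drift estimation, and in Section 4 we show that they are needed in general.

## 2. General convergence results for i.i.d. observations

We work in the setting of [5, Section 3]:

- $\mathfrak B$ is a convex subset of a Banach space $\mathbb X$, and $\mathcal R:\mathfrak B\to\mathbb R\cup\{\infty\}$ is convex.
- $D\subset\mathbb R^d$ is a bounded Lipschitz domain and $s>d/2$. We denote by $\kappa$ the norm of the embedding $H^s(D)\subset C(\overline D)$.
- The values of $F:\mathfrak B\to H^s(D)$ are probability densities with $\|F(f)\|_{H^s}\le R$.
- $Y_1,\dots,Y_n$ are independent with density $u^\dagger=F(f^\dagger)$, and $\Phi_n:=\frac1n\sum_i\delta_{Y_i}$.

### Distance measures

For $f^*\in\partial\mathcal R(f^\dagger)$, the loss is the Bregman distance
$$
D_{\mathcal R}(f):=\mathcal R(f)-\mathcal R(f^\dagger)-\langle f^*,f-f^\dagger\rangle\ge0 .
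$$
Fix a shift $\tau>0$. For $v\ge-\tau/2$ define the data fidelity term and the shifted Kullback–Leibler divergence by
$$
\mathcal S(v):=\int_D v\,dx-\int_D\ln(v+\tau)\,(d\Phi_n+\tau\,dx),
$$
$$
\mathcal T(v):=\int_D\Big(v-u^\dagger-(u^\dagger+\tau)\ln\frac{v+\tau}{u^\dagger+\tau}\Big)dx
=\int_D\int_0^1\frac{\zeta\,(v-u^\dagger)^2}{\tau+(1-\zeta)u^\dagger+\zeta v}\,d\zeta\,dx. \tag{3}
$$
Both are set to $\infty$ for all other $v$. Let
$$
V:=\{v\in H^s(D):\|v\|_{H^s}\le R,\ v\ge-\tau/2\},\qquad
G(v):=\int_D\ln(v+\tau)\,(d\Phi_n-u^\dagger dx),
$$
and define the noise level $\mathrm{err}:=\sup_VG-\inf_VG$. Since $\mathcal T-\mathcal S-G$ is constant on $V$,
$$
\mathcal S(w)-\mathcal S(v)\le\mathcal T(w)-\mathcal T(v)+\mathrm{err}\qquad\text{for all }v,w\in V. \tag{4}
$$

### A moment inequality

**Lemma 1.** $\displaystyle\ \mathbb E[\mathrm{err}]\le\frac{8\kappa R}{\tau\sqrt n}$.

*Proof.* Let $\ell$ be either of the functions $\pm\ln(\cdot+\tau)$. It has Lipschitz constant $L=2/\tau$ on $[-\tau/2,\infty)$. Put $m(v):=\mathbb E\,\ell(v(Y_1))$. The set $V$ is separable, and $G$ is bounded and continuous on it. By monotone convergence it therefore suffices to show
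$$
\mathbb E\max_v\sum_{i=1}^n\big[\ell(v(Y_i))-m(v)\big]\le2L\kappa R\sqrt n, \tag{5}
$$
where $v$ ranges over an arbitrary finite subset of $V$.

Let $A$ be any real function on this subset. Let $v_y$ be the first maximizer, in a fixed ordering, of $A(v)+\ell(v(y))-m(v)$. Take independent $Y,Y'$ with density $u^\dagger$ and an independent uniform sign $\xi$. Then
$$
\begin{aligned}
\mathbb E\max_v\big[A(v)+\ell(v(Y))-m(v)\big]
&=\mathbb E\big[A(v_Y)+\ell(v_Y(Y))-\ell(v_Y(Y'))\big]\\
&=\mathbb E\big[\tfrac12A(v_Y)+\tfrac12A(v_{Y'})+\ell(v_Y(Y))-\ell(v_{Y'}(Y))\big]\\
&\le\mathbb E\big[\tfrac12A(v_Y)+\tfrac12A(v_{Y'})+L\,|v_Y(Y)-v_{Y'}(Y)|\big]\\
&\le\mathbb E\max_v\big[A(v)+2L\xi\,v(Y)\big].
\end{aligned}
$$
The second line uses that $(Y,Y')$ and $(Y',Y)$ have the same law. For the last line, insert into the maximum whichever of $v_Y,v_{Y'}$ is larger at $Y$ if $\xi=1$, and the other one if $\xi=-1$.

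Apply this inequality to each summand of (5) in turn, conditionally on all other variables, with $A$ the sum of the other terms. This bounds the left side of (5) by $2L\,\mathbb E\max_v\sum_i\xi_iv(Y_i)$, with independent signs $\xi_i$. By the Riesz representation theorem, $v(y)=\langle v,e_y\rangle_{H^s}$ with $\|e_y\|_{H^s}\le\kappa$. Hence
$$
\mathbb E\max_v\sum_i\xi_iv(Y_i)\le R\,\mathbb E\Big\|\sum_i\xi_ie_{Y_i}\Big\|_{H^s}
\le R\Big(\sum_i\mathbb E\|e_{Y_i}\|_{H^s}^2\Big)^{1/2}\le\kappa R\sqrt n.\qquad\square
$$

### Convergence rate results

As in [5], we assume a variational source condition of the kind introduced in [7]. There are $\beta>0$ and a concave, strictly increasing $\Lambda:[0,\infty)\to[0,\infty)$ with $\Lambda(0)=0$ such that
$$
\beta D_{\mathcal R}(f)\le\mathcal R(f)-\mathcal R(f^\dagger)+\Lambda\big(\mathcal T(F(f))\big)\qquad\text{for all }f\in\mathfrak B. \tag{6}
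$$
Fix any $\rho>0$, put $\delta:=2\rho/\sqrt n$, and let $\lambda\in-\partial(-\Lambda)(\delta)$. Thus $\lambda>0$ is the slope of a supporting line at $\delta$:
$$
\Lambda(t)\le\Lambda(\delta)+\lambda(t-\delta)\le\Lambda(\delta)+\lambda t\qquad\text{for all }t\ge0. \tag{7}
$$
Both errors will be bounded in terms of the random variable
$$
\Delta:=\Lambda(\delta)+\lambda\,\mathrm{err}.
$$
Taking $t=0$ in (7) gives $\lambda\delta\le\Lambda(\delta)$, and concavity gives $\Lambda(\delta)\le\max(1,2\rho)\Lambda(n^{-1/2})$. So by Lemma 1,
$$
\mathbb E[\Delta]\le\Big(1+\frac{4\kappa R}{\tau\rho}\Big)\max(1,2\rho)\,\Lambda(n^{-1/2}). \tag{8}
$$
As usual, the minimizers in (1) and (2) are assumed to exist and to be chosen measurably.

**Theorem 2.** *Assume (6) and choose $\alpha^{-1}=\lambda\in-\partial(-\Lambda)(\delta)$. Then $\beta D_{\mathcal R}(\hat f_\alpha)\le\Delta$. In particular,*
$$
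\mathbb E\big[D_{\mathcal R}(\hat f_\alpha)\big]=\mathcal O\big(\Lambda(n^{-1/2})\big).
$$

*Proof.* Comparing $\hat f_\alpha$ with $f^\dagger$ in (1) and using (4), we get
$$
\mathcal R(\hat f_\alpha)-\mathcal R(f^\dagger)+\lambda\mathcal T(F(\hat f_\alpha))\le\lambda\,\mathrm{err}.
$$
By (6) and (7), the left side is at least $\beta D_{\mathcal R}(\hat f_\alpha)-\Lambda(\delta)$. Now apply (8). $\square$

For the Newton method we assume the tangential cone condition of [5, 9]. With constants $C\ge1$ and $\eta\ge0$, for all $f,g\in\mathfrak B$,
$$
\tfrac1C\,\mathcal T(F(g))-\eta\,\mathcal T(F(f))\le\mathcal T(F_f(g))\le C\,\mathcal T(F(g))+\eta\,\mathcal T(F(f)). \tag{9}
$$
As explained in the introduction, the bound $R$ must cover the functions at which (2) evaluates $\mathcal S$:
$$
\|F_f(g)\|_{H^s}\le R\qquad\text{for all }f,g\in\mathfrak B. \tag{10}
$$
The right side of (9) is finite, so $F_f(g)\in V$.

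The next lemma lets us absorb the constant $C$ with no assumption on $\Lambda$ beyond concavity.

**Lemma 3.** *Assume (6), (9) and (10), and let $M:=2C^2(1+\kappa R/\tau)$. Then for $f\in\mathfrak B$ and $0<\theta\le1$,*
$$
\theta\big(\mathcal R(f^\dagger)-\mathcal R(f)\big)\le\Lambda\big(M\theta^2\,\mathcal T(F(f))\big).
$$

*Proof.* Put $f_\theta:=f^\dagger+\theta(f-f^\dagger)$ and $z:=F'[f^\dagger](f-f^\dagger)$. On the convex set $V$ the denominator in (3) lies between $\tau/2$ and $\tau+\kappa R$. Together with (9) at the base point $f^\dagger$, this gives
$$
\mathcal T(F(f_\theta))\le C\,\mathcal T(u^\dagger+\theta z)\le2C\Big(1+\frac{\kappa R}\tau\Big)\theta^2\,\mathcal T(u^\dagger+z)\le M\theta^2\,\mathcal T(F(f)).
$$
By convexity and (6), $\theta(\mathcal R(f^\dagger)-\mathcal R(f))\le\mathcal R(f^\dagger)-\mathcal R(f_\theta)\le\Lambda(\mathcal T(F(f_\theta)))$. $\square$

**Theorem 4.** *Assume (6), (9) and (10) with $\eta\le1/(8Cq^2)$. Let $\lambda:=\sup\big(-\partial(-\Lambda)(\delta)\big)$, and let $K\ge1$ be the largest index with $\alpha_K^{-1}\le\lambda$. Then*
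$$
\beta D_{\mathcal R}(\hat f_K)\le(1+12C^2Mq^2)\,\Delta+2\lambda\,(4\eta C)^K\,\mathcal T(F(\hat f_0)). \tag{11}
$$
*If $f^\dagger$ does not minimize $\mathcal R$ on $\mathfrak B$, it follows that*
$$
\mathbb E\big[D_{\mathcal R}(\hat f_K)\big]=\mathcal O\big(\Lambda(n^{-1/2})\big). \tag{12}
$$
*If $f^\dagger$ does minimize $\mathcal R$, then (12) still holds provided that $F(\hat f_0)=u^\dagger$ or that*
$$
\Lambda(t)\ge c\sqrt t\quad\text{on }[0,1]\text{ for some }c>0. \tag{13}
$$

*Proof.* Set $\alpha_0:=\alpha_1$ and
$$
r_k:=\mathcal R(\hat f_k)-\mathcal R(f^\dagger),\qquad t_k:=\lambda\mathcal T(F(\hat f_k)),\qquad a_k:=\lambda\alpha_k,\qquad\gamma:=4\eta C.
$$
By the choice of $K$ we have $a_k\ge1$ for $k\le K$, and $a_K\le q$.

Let $1\le k\le K$. Compare $\hat f_k$ with $f^\dagger$ in (2), apply (4), and use both sides of (9). This gives
$$
a_kr_k+t_k/C\le2\eta\,t_{k-1}+\lambda\,\mathrm{err}. \tag{14}
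$$
Lemma 3 with $\theta=1/(2CMa_k)$, followed by (7), gives
$$
-a_kr_k\le2CMa_k^2\Lambda(\delta)+t_k/(2C).
$$
Adding the two inequalities yields the linear recursion
$$
t_k\le\gamma\,t_{k-1}+4C^2Ma_k^2\Delta.
$$
Since $\gamma a_{k-1}^2\le\gamma q^2a_k^2\le a_k^2/2$, induction shows that $t_k\le\gamma^kt_0+8C^2Ma_k^2\Delta$ for $0\le k\le K$. Moreover, (14) and $a_K\ge1$ imply $r_K\le\gamma t_{K-1}+\lambda\,\mathrm{err}$. By (6) and (7),
$$
\beta D_{\mathcal R}(\hat f_K)\le r_K+\Lambda(\delta)+t_K\le\Delta+\gamma t_{K-1}+t_K\le(1+12C^2Mq^2)\Delta+2\gamma^Kt_0 ,
$$
which is (11).

By (8), only the last term of (11) remains to be estimated. It vanishes if $F(\hat f_0)=u^\dagger$. If $\mathcal R(f)<\mathcal R(f^\dagger)$ for some $f\in\mathfrak B$, then Lemma 3 for this $f$ and the monotonicity of $\Lambda$ imply (13). We may therefore assume (13), and decrease $c$ so that $c\le1/\alpha_1\le\lambda$. Taking $t=(c/(2\lambda))^2$ in (7) gives $1/\lambda\le4\Lambda(\delta)/c^2$. Since $\lambda\alpha_1\le q^K$ and $\gamma\le q^{-2}$,
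$$
\lambda\gamma^K\le\frac1{\alpha_1^2\lambda}\le\frac{4\Lambda(\delta)}{\alpha_1^2c^2}.
$$
This proves (12). $\square$

**Remark.**

(i) Condition (13) holds whenever $\Lambda^2$ is concave, as is assumed in [15]. If $\hat f_0$ is the unique minimizer of $\mathcal R$, the customary initial guess, then (12) holds for every $\Lambda$. Indeed, either $f^\dagger$ is not a minimizer or $f^\dagger=\hat f_0$.

(ii) One can replace (13) by $\Lambda(t)\ge ct^\nu$ for any $\nu\in(1/2,1)$, provided that also $4\eta Cq^{1/(1-\nu)}\le1$. To see this, take $t=(c/(2\lambda))^{1/(1-\nu)}$ in the last step of the proof.

## 3. Convergence of the drift estimator

Let $D$ and $\sigma$ be smooth, let $\sigma\sigma^\top$ be uniformly positive definite, and let $s>d/2+1$. Write $J_\mu u:=-\mu u+\frac12\sigma\sigma^\top\operatorname{grad}u$. The stationary density $u=F(\mu)$ is defined by
$$
\operatorname{div}J_\mu u=0\ \text{ in }D,\qquad\mathbf n\cdot J_\mu u=0\ \text{ on }\partial D,\qquad\int_Du\,dx=1 .
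$$
For $\mathcal R(\mu)=\|\mu\|_{H^s}^2$ and a small $H^s$-ball $\mathfrak B$ around $\mu^\dagger$, conditions (6) and (9) are the subject of [5, Propositions 9 and 10]. We add the verification of (10).

**Proposition 5.** *The operator $F:H^s(D;\mathbb R^d)\to H^{s+1}(D)$ is continuously differentiable. In particular, (10) holds for some $R$ on all sufficiently small balls around $\mu^\dagger$.*

*Proof.* The operator $P_\mu u:=(\operatorname{div}J_\mu u,\ \mathbf n\cdot J_\mu u,\ \int_Du\,dx)$ maps $H^{s+1}(D)$ into
$$
\Big\{(g,h,b)\in H^{s-1}(D)\times H^{s-1/2}(\partial D)\times\mathbb R:\ \int_Dg=\int_{\partial D}h\Big\}.
$$
By the regularity theory of the Neumann problem [11, Chapter 2], $P_0$ is an isomorphism onto this space. Since $H^s(D)$ is an algebra and $H^{s+1}(D)$ embeds compactly into it, $P_\mu-P_0$ is compact and depends linearly and continuously on $\mu$. So $P_\mu$ is Fredholm of index zero.

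By Droniou & Vázquez [4], a weak solution of the homogeneous no-flux problem is a.e. positive, a.e. negative, or zero. Hence $P_\mu$ is injective and thus invertible. Operator inversion is smooth, so $F(\mu)=P_\mu^{-1}(0,0,1)$ is smooth as well. $\square$

The centre $\mu^\dagger$ minimizes $\mathcal R$ on $\mathfrak B$ only if $\mu^\dagger=0$. In that case the initial guess $0$ makes the last term of (11) vanish.

## 4. Two counterexamples

The examples below are not used in the proofs. They show that (12) can fail without the qualifications in Theorem 4, however small $\eta$ is.

In both, $D=(0,1)$, $s=\tau=\rho=\beta=1$, $f^\dagger=0$, $u^\dagger=1$, $\alpha_k=2^{-k}$ and $\phi(x)=\cos2\pi x$. The parameter $\varepsilon>0$ is small, and all implied constants are absolute. The functions $v=F_f(g)$ will satisfy $|v-1|\le1/2$, so that $\mathcal T(v)\asymp\|v-1\|_{L^2}^2$ by (3). By the triangle inequality, (9) then holds with an absolute $C$ and with $\eta=\mathcal O(\varepsilon^2)$ as soon as
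$$
\|F_f(g)-F(g)\|_{L^2}\le\mathcal O(\varepsilon)\big(\|F(f)-1\|_{L^2}+\|F(g)-1\|_{L^2}\big). \tag{15}
$$

**Example 6 (the initial error).** Let $\mathfrak B=[0,1]$, $\mathcal R(f)=f^2$, $F(f)=1+\frac14(f+\varepsilon f^2)\phi$ and $\hat f_0=1$. Then (10) and (15) hold, and (6) holds with $\Lambda(t)=2t$. Thus $K=1$ for every $n$. By (4), $\hat f_1$ minimizes
$$
g\mapsto\mathcal T\Big(1+\tfrac14\big((1+2\varepsilon)g-\varepsilon\big)\phi\Big)+\tfrac12g^2
$$
up to an error of at most $\mathrm{err}$. This function is strictly convex and has negative derivative at $0$. By Lemma 1, $\hat f_1$ converges in probability to its positive minimizer, so the risk does not tend to zero.

**Example 7 (unbounded linearizations).** For each $m\ge1$ choose a finite family $(\psi_j)_{j\in I_m}$ of smooth functions with mean zero and $|\psi_j|\le1$, such that any $32^m$ points of $D$ lie in one of the sets $\{\psi_j=1\}$. For instance, split $D$ into $4\cdot32^m$ equal intervals and take one function for each union of $32^m$ of them. Take the index sets $I_m$ disjoint and write $m(j)=m$ for $j\in I_m$. Choose $\omega_j\ge2^{m(j)}$ with $\sum_j\|\psi_j\|_{H^1}/\omega_j\le1$.

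Let $\mathbb X$ be the sequence space with norm $\sum_j\omega_j|f_j|$. Put $\Sigma f:=\sum_jf_j$ and $\mathfrak B:=\{f\in\mathbb X:f\ge0,\ \Sigma f\le1\}$, and define
$$
F(f):=1+\varepsilon^2(\Sigma f)\phi+\varepsilon^3\sum_j\frac{\sin(\omega_jf_j)}{\omega_j}\psi_j,\qquad
\mathcal R(f):=\varepsilon^4(\Sigma f)^2+\frac{\varepsilon^3}3\sum_j2^{m(j)}f_j .
$$
Then $F$ is Fréchet differentiable into $H^1$, and $F(\mathfrak B)$ is an $H^1$-bounded set of densities. Condition (15) follows from
$$
\|F(f)-1\|_{L^2}\asymp\varepsilon^2\Sigma f,\qquad\|F_f(g)-F(g)\|_\infty\le2\varepsilon^3(\Sigma f+\Sigma g).
$$
With $f^*$ the linear part of $\mathcal R$, we have $D_{\mathcal R}(f)=\varepsilon^4(\Sigma f)^2\le\mathcal R(f)$. So (6) holds with $\Lambda(t)=\sqrt t$. We start at $\hat f_0=0$. Every hypothesis of Theorem 4 except (10) is now satisfied.

Uniformly on $\mathfrak B$, the partial derivative of the objective in (2) with respect to $g_j$ equals
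$$
\varepsilon^3\Big(\frac{2^{m(j)-k}}3-\frac12\cos(\omega_j\hat f_{k-1,j})\int\psi_j\,d\Phi_n\Big)-\frac{\varepsilon^2}2\int\phi\,d\Phi_n+\mathcal O(\varepsilon^4). \tag{16}
$$
This is positive for all but finitely many $j$. Each step therefore reduces to a finite-dimensional simplex and has a minimizer.

Consider the event $|\int\phi\,d\Phi_n|\le\varepsilon^2$, whose probability tends to one. On it, (16) is positive whenever $m(j)>k$. Hence $\hat f_{k,j}=0$ whenever $m(j)>k$. The stopping rule gives $2^K\asymp n^{1/4}$, so $n\le32^K$ for large $n$. Some $j\in I_K$ then satisfies $\int\psi_j\,d\Phi_n=1$, and $\hat f_{K-1,j}=0$. For this $j$ and $k=K$, (16) equals $-\varepsilon^3/6+\mathcal O(\varepsilon^4)<0$. This forces $\Sigma\hat f_K=1$, so $D_{\mathcal R}(\hat f_K)=\varepsilon^4$ with probability tending to one.

## 5. Conclusions

The risk bounds for both estimators follow from a first moment of the noise level and a supporting line of the index function. The Newton method needs in addition one linear recursion, which also gives the explicit smallness condition $\eta\le1/(8Cq^2)$. We have treated the a priori parameter choices of [5, Theorems 6 and 7]. The known analysis of data-driven Lepskiĭ-type rules [15] uses tail bounds and is not covered by our argument.

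## References

Numbered statements and equations in [5], [9] and [15] refer to the arXiv versions.

[1] A. B. Bakushinskiĭ. On a convergence problem of the iterative-regularized Gauss–Newton method. *Zh. Vychisl. Mat. Mat. Fiz.*, 32(9):1503–1509, 1992.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482, 2002.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.

[4] J. Droniou and J.-L. Vázquez. Noncoercive convection-diffusion elliptic problems with Neumann boundary conditions. *Calc. Var. Partial Differential Equations*, 34(4):413–434, 2009.

[5] F. Dunker and T. Hohage. On parameter identification in stochastic differential equations by penalized maximum likelihood. *Inverse Problems*, 30(9):095001, 2014. arXiv:1404.0651.

[6] M. Grasmair. Generalized Bregman distances and convergence rates for non-convex regularization methods. *Inverse Problems*, 26(11):115014, 2010.

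[7] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems*, 23(3):987–1010, 2007.

[8] B. Hofmann and M. Yamamoto. On the interplay of source conditions and variational inequalities for nonlinear ill-posed problems. *Appl. Anal.*, 89(11):1705–1727, 2010.

[9] T. Hohage and F. Werner. Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data. *Numer. Math.*, 123(4):745–779, 2013. arXiv:1105.2690.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I. Springer, 1972.

[12] P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 28(2):863–884, 2000.

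[13] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4:839–860, 2003.

[14] D. Tenbrinck, N. Uesseler, P. Wacker, and B. Wirth. On MAP estimates and source conditions for drift identification in SDEs. arXiv:2507.18443, 2025.

[15] F. Werner and T. Hohage. Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. *Inverse Problems*, 28(10):104004, 2012. arXiv:1204.1669.
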